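# Forward-backward Penalty Scheme without Inf-compactness: Which Feasible Sets Do the Iterates Approach?

Claude

*Autonomous unpublished manuscript*

**Abstract** Noun and Peypouquet proved that the forward-backward penalty scheme converges weakly in Hilbert spaces, without inf-compactness, under hypotheses that include the Attouch–Czarnecki summability condition. We ask whether the same hypotheses make the iterates approach the feasible set. We fix this set and the parameters, and let the objective function, the penalization function and the initial point vary. Convergence is always strong if and only if the set is finite-dimensional. The distance to the set always tends to zero if and only if its support function is boundedly inf-compact on the subspace parallel to its closed affine hull. Otherwise, for instance for every bounded infinite-dimensional set, all iterates may stay at distance at least one. For nondecreasing penalization parameters, the distance obeys a common rate if and only if the set is boundedly polyhedral. The rate is then the inverse of the sum of the stepsizes, and it is optimal unless the set is the whole space.

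**Keywords** exterior penalization · forward-backward algorithms · asymptotic feasibility · error bounds · strong convergence

**Mathematics Subject Classification** 46N10 · 49M37 · 65K10 · 90C25

## 1 Introduction

The forward-backward penalty scheme of Attouch, Czarnecki and Peypouquet [1] minimizes a convex function over a closed convex set $C$, which it sees only through the gradient of a penalization function $\Psi$. Noun and Peypouquet [2] showed that the iterates $x^n$ converge weakly to a solution without the inf-compactness assumed in [1]. Regarding feasibility, this tells us that $\Psi(x^n)\to0$ and that the weak limit lies in $C$. Neither fact says that any iterate is close to $C$. We determine the sets $C$ for which the hypotheses of [2] guarantee that the distance from $x^n$ to $C$ vanishes, and those for which they guarantee strong convergence. For nondecreasing penalization parameters, we also determine when they guarantee a rate for that distance.

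The decisive hypothesis is a summability condition on the conjugate of $\Psi$, which comes from [3, 4]. It follows from a Hölderian error bound when the parameters grow fast enough, and it is commonly used as a weaker substitute for such a bound [5–7]. We prove a converse. The condition always implies an error bound for the closed affine hull of $C$, and one for $C$ itself, on bounded sets, if $C$ is boundedly polyhedral. For other sets it gives less. It allows arbitrarily slow approach to a disc in the plane, and it allows the iterates to stay away from the unit ball of $\ell^2$ forever.

The closest positive results are the following. Czarnecki, Noun and Peypouquet [8] obtain strong convergence when the objective is strongly convex or the penalization function is boundedly inf-compact. The latter is impossible for a smooth function on an infinite-dimensional space. Boţ, Chenchene, Csetnek and Hulett [6] prove $\Psi(x^n)=o(1/n)$ for power-law parameters, which controls the distance to $C$ once an error bound is available. On the negative side, weak convergence without strong convergence is known for gradient flows, proximal iterations and alternating projections [9–12]. Those examples concern particular data, whereas here $C$ is prescribed. Our constructions borrow the chain of quarter circles of Hundal [11], and the idea of fitting a convex function to a given curve, as in [13].

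Section 2 introduces the scheme and the relevant classes of sets, with examples. Section 3 states and proves the classification. Section 4 discusses its scope.

## 2 General Setting

We first fix the notation and then describe the sets that appear in the main result. Standard facts of convex analysis can be found in [14].

### 2.1 The Problem and the Scheme

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. We write $d_C$, $\sigma_C$ and $N_C$ for its distance function, support function and normal cone. Its closed affine hull is denoted by $M$, and $V=M-M$. The dimension of $C$ is that of $V$.

An *objective function* is a proper, lower-semicontinuous, convex function $\Phi$ for which $\mathcal S=\operatorname{Argmin}\{\Phi(u):u\in C\}$ is nonempty and the minimum is finite. A *penalization function* is a differentiable convex function $\Psi:\mathcal H\to[0,\infty)$ whose zero set is $C$. Given $x^1\in\mathcal H$ and positive sequences $(\lambda_n)$ and $(\beta_n)$, the scheme reads

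$$(FBP)\qquad x^{n+1}=(I+\lambda_n\partial\Phi)^{-1}\big(x^n-\lambda_n\beta_n\nabla\Psi(x^n)\big),\qquad n\ge1.$$

### 2.2 Two Classes of Feasible Sets

By a *polyhedron* we mean the intersection of a closed affine subspace, of any dimension and codimension, with finitely many closed half-spaces. Extending the terminology of Klee [15], we call $C$ *boundedly polyhedral* if, on each ball, it coincides with some polyhedron.

We call $C$ *dually compact* if $\sigma_C$ is boundedly inf-compact on $V$, that is, if

$$Q_R=\{q\in V:\ \|q\|\le1,\ \sigma_C(q)\le R\}$$

is compact for every $R>0$. Lemma 3.5 shows that these are exactly the sets defined, inside a closed affine subspace, by one weakly sequentially continuous convex inequality with a Slater point.

#### 2.2.1 Finite-dimensional Sets and Bounded Sets

Every finite-dimensional set is dually compact. If $C$ is bounded, then $Q_R$ is the unit ball of $V$ for large $R$. Hence a bounded infinite-dimensional set is never dually compact, even if it is compact.

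#### 2.2.2 State and Control Constraints

Let $\Omega\subset\mathbb R^N$, $N\le3$, be a bounded open set with $\mathcal C^2$ boundary, and let $\mathcal H=(H^1_0(\Omega)\cap H^2(\Omega))\times L^2(\Omega)$. The feasible set $\{(y,\alpha):-\Delta y=\alpha\}$ of the sparse control problem in [2] is a polyhedron. If we add the state constraint $|y|\le1$, the set is dually compact, because $H^2(\Omega)$ embeds compactly in $\mathcal C(\overline\Omega)$. If we add the control constraint $|\alpha|\le1$ instead, the set is bounded and infinite-dimensional, so it is not dually compact.

## 3 The Classification and its Proof

We work with the hypotheses of [2].

$\mathbf H_1$: $\partial\Phi+N_C$ is maximal monotone. This is automatic when $\Phi$ is finite and continuous.

$\mathbf H_2$: $(\lambda_n)\in\ell^2\setminus\ell^1$.

$\mathbf H_3$: $\nabla\Psi$ is $L_\Psi$-Lipschitz, and there are constants such that $0<\gamma\le\lambda_n\beta_n\le\Gamma<2/L_\Psi$ for large $n$.

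$\mathbf H_4$: For every $p$ in the range of $N_C$,
$$F(p):=\sum_{n=1}^\infty\Big[\Psi^*\Big(\frac p{\beta_n}\Big)-\sigma_C\Big(\frac p{\beta_n}\Big)\Big]<\infty .$$
This is the Attouch–Czarnecki condition. Its terms are nonnegative, since $\Psi$ vanishes on $C$.

$\mathbf H_5$: The differences $\beta_{n+1}-\beta_n$ are bounded from above.

A *schedule* is a pair of positive sequences satisfying $\mathbf H_2$, $\mathbf H_5$ and $0<\inf\lambda_n\beta_n\le\sup\lambda_n\beta_n<\infty$. From now on, $C$ and a schedule are fixed. Then $(1/\beta_n)\in\ell^2\setminus\ell^1$. We set

$$s_n=\sum_{k=1}^n\frac1{\beta_k},\qquad L=\frac1{\sup_n\lambda_n\beta_n}.$$

Thus $s_n$ is comparable to $\lambda_1+\dots+\lambda_n$, and $\mathbf H_3$ holds whenever $\nabla\Psi$ is $L$-Lipschitz. A *run* is a sequence generated by (FBP), from any initial point, with any objective and penalization functions satisfying $\mathbf H_1$–$\mathbf H_5$.

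**Theorem 3.1** *Fix a nonempty closed convex set $C$ and a schedule. Let $(\varepsilon_n)$ be any positive sequence tending to zero.*

*i) Every run converges strongly if and only if $C$ is finite-dimensional.*

*ii) Every run satisfies $d_C(x^n)\to0$ if and only if $C$ is dually compact. If it is not, some run satisfies $d_C(x^n)\ge1$ for all $n$.*

*iii) If $C$ is boundedly polyhedral and $(\beta_n)$ is nondecreasing, every run satisfies $d_C(x^n)=O(1/s_n)$. If moreover $C\ne\mathcal H$, some run satisfies $\limsup_n s_nd_C(x^n)/\varepsilon_n=\infty$.*

*iv) If $C$ is not boundedly polyhedral, some run satisfies $\limsup_n d_C(x^n)/\varepsilon_n=\infty$.*

*In all the counterexamples, $\Phi$ can be taken finite and Lipschitz-continuous.*

The constant in iii) depends on the run. For power-law parameters we also obtain a statement that does not involve the algorithm.

**Corollary 3.1** *Let $\beta_n=n^\kappa$ with $1/2<\kappa<1$, and let $\lambda_n\beta_n$ be constant. If $C$ is boundedly polyhedral, every penalization function satisfying $\mathbf H_3$ and $\mathbf H_4$ obeys $d_C\le c_B\Psi^{1-\kappa}$ on each bounded set $B$, for some constant $c_B$. Otherwise, there are such a function and a bounded set on which no inequality $d_C\le c\Psi^\omega$ with $c,\omega>0$ holds.*

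We shall use the following facts from [2]. Part i) is contained in Theorem 3.1 and Proposition 3.1 there, part ii) follows from inequalities (1) and (2) there, and part iii) is Lemma 3.3 there.

**Proposition 3.1** *Let $(x^n)$ be a run and set $\Omega_n=\Phi+\beta_n\Psi$.*

*i) The sequence $(x^n)$ converges weakly to a point of $\mathcal S$, and $\Psi(x^n)\to0$.*

*ii) For large $n$, $\Omega_n(x^{n+1})\le\Omega_n(x^n)$.*

*iii) For $u\in\mathcal S$, the partial sums of $\sum_n\lambda_n[\Omega_{n+1}(x^{n+1})-\Phi(u)]$ are bounded from above.*

### 3.1 Error Bounds and Rates

Hypothesis $\mathbf H_4$ concerns one normal vector at a time. On subspaces, Baire's theorem makes it uniform.

**Lemma 3.1** *Assume $\mathbf H_4$.*

*i) There is $c$ such that $s_nd_M(x)\le c\,(1+n\Psi(x))$ for all $x\in\mathcal H$ and $n\ge1$.*

*ii) If $C$ is boundedly polyhedral and $B$ is bounded, there is $c$ such that $s_nd_C(x)\le c\,(1+n\Psi(x))$ for all $x\in B$ and $n\ge1$.*

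*Proof.* Let $u\in C$. On $N_C(u)$ we have $\sigma_C=\langle\cdot,u\rangle$, so $F$ is finite, convex and lower-semicontinuous there, with $F(0)=0$. Applying the Fenchel–Young inequality to the first $n$ terms of $F$ gives

$$s_n\langle p,x-u\rangle\le F(p)+n\Psi(x)\qquad\text{for }p\in N_C(u),\ x\in\mathcal H.\tag{1}$$

The cone $N_C(u)$ contains $V^\perp$. By Baire's theorem, a finite lower-semicontinuous convex function on a Hilbert space is continuous. Hence there is $r>0$ such that $F(p)\le1$ for all $p\in V^\perp$ with $\|p\|\le r$. Taking the supremum over these $p$ in (1) proves i).

For ii), choose a polyhedron $\{x\in M':\langle a_i,x\rangle\le b_i,\ i\in I\}$ that coincides with $C$ on an open ball containing $\operatorname{Proj}_C(B)$. We may take the $a_i$ in $V'=M'-M'$. For $u\in\operatorname{Proj}_C(B)$, the cone $N_C(u)$ is the orthogonal sum of $V'^\perp$ and the cone $A$ generated by the active $a_i$. Only finitely many such cones occur.

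We claim that $F$ is bounded near $0$ on each of them. On $V'^\perp$ this follows as above. Each element of $A$ is a nonnegative combination of linearly independent generators. Therefore the elements of small norm lie in the convex hull of $0$ and the generators, where $F$ is bounded by convexity. The inequality $2F(p'+p'')\le F(2p')+F(2p'')$ now proves the claim.

Thus there are $r,c_0>0$ such that $F(p)\le c_0$ whenever $u\in\operatorname{Proj}_C(B)$, $p\in N_C(u)$ and $\|p\|\le r$. For $x\in B\setminus C$, apply (1) with $u=\operatorname{Proj}_Cx$ and $p=r(x-u)/\|x-u\|$. □

The next lemma extends the estimate in [6] to all nondecreasing schedules.

**Lemma 3.2** *If $(\beta_n)$ is nondecreasing, every run satisfies $n\Psi(x^n)\to0$.*

*Proof.* Take $u\in\mathcal S$ and normalize $\Phi(u)=0$. By $\mathbf H_1$, there is $p\in N_C(u)$ with $-p\in\partial\Phi(u)$. Let $\psi_m$ be the $m$-th term of $F(2p)$. Fix a large $m$ and put $b=\beta_m/2$. For all $x$,
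$$\Phi(x)\ge-\langle p,x-u\rangle\ge-b\Psi(x)-b\psi_m .$$
For $n\ge m$, the functions
$$E_n=\frac{\Omega_n+b\psi_m}{\beta_n-b}=\Psi+\frac{\Phi+b\Psi+b\psi_m}{\beta_n-b}$$
therefore satisfy $\Psi\le E_{n+1}\le E_n$. By Proposition 3.1 ii), $E_n(x^n)$ is nonincreasing, so

$$0\le\Psi(x^n)\le g_m:=\frac2{\beta_m}\Omega_m(x^m)+\psi_m\qquad\text{for }n\ge m.\tag{2}$$

The numbers $\lambda_{m-1}\beta_m$ are bounded away from zero by monotonicity, and bounded from above by $\mathbf H_5$. Since
$$\lambda_{m-1}\beta_mg_m=2\lambda_{m-1}\Omega_m(x^m)+\lambda_{m-1}\beta_m\psi_m,$$
Proposition 3.1 iii) and $\mathbf H_4$ give $\sum g_m<\infty$. By (2), $\frac n2\Psi(x^n)\le\sum_{n/2\le m\le n}g_m\to0$. □

**Lemma 3.3** *Let $(\beta_n)$ be nondecreasing, $C\ne\mathcal H$ and $0<\varepsilon_n\to0$. Some run with a linear objective satisfies $\limsup_n s_nd_C(x^n)/\varepsilon_n=\infty$.*

*Proof.* Since $\sum\beta_n^{-2}<\infty$, Kronecker's lemma gives $s_n/\beta_n\to0$. We can thus choose $m_1<m_2<\cdots$ such that $\varepsilon_{m_k}\le4^{-k}$ and $s_n/\beta_n\le s_{m_k}/\beta_{m_k}$ for all $n\ge m_k$. Put $r_k=2^{-k}/s_{m_k}$ and, for $t,r\ge0$,
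$$\theta(t)=\frac{t^2}{2L}+\sum_kr_k\Big(t-\frac1{\beta_{m_k}}\Big)_+,\qquad h(r)=\max_{t\ge0}\{rt-\theta(t)\}.$$
The maximizer is $h'(r)$. The function $h'$ is $L$-Lipschitz, $h'(0)=0$, and $h'(r_k)\le1/\beta_{m_k}$. Also $h(r)>0$ for $r>0$, because $\theta(t)=o(t)$ at $0$.

Let $\Psi=h\circ d_C$. Its conjugate $\sigma_C+\theta(\|\cdot\|)$ is $1/L$-strongly convex, so $\nabla\Psi$ is $L$-Lipschitz. To check $\mathbf H_4$, let $a=\|p\|$. Any index $m$ with $\beta_m<a\beta_{m_k}$ satisfies $s_m\le\max\{1,a\}s_{m_k}$, by the choice of $m_k$. Hence
$$F(p)=\sum_n\theta\Big(\frac a{\beta_n}\Big)\le\frac{a^2}{2L}\sum_n\beta_n^{-2}+a\max\{1,a\}\sum_kr_ks_{m_k}<\infty .$$

Take $u\in C$ having a unit normal $\nu\in N_C(u)$. Let $\Phi=-\langle\nu,\cdot\rangle$, so that $u\in\mathcal S$, and let $x^1=u+r_1\nu$. Then $x^n=u+t_n\nu$, where
$$t_{n+1}=t_n-\lambda_n\beta_nh'(t_n)+\lambda_n .$$
The right-hand side is a positive nondecreasing function of $t_n\ge0$. For $n\le m_k$, its value at $r_k$ is at least $r_k$. As $t_1\ge r_k$, induction gives $d_C(x^{m_k})=t_{m_k}\ge r_k\ge2^k\varepsilon_{m_k}/s_{m_k}$. □

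### 3.2 Hidden Sequences

Call a sequence $(x_k)$ *hidden* if, for every $p\in\mathcal H$,
$$\langle p,x_k\rangle\le\sigma_C(p)\quad\text{for all but finitely many }k.$$
Such a sequence may lie outside $C$, although each half-space containing $C$ eventually contains it. Its weak cluster points belong to $C$.

We first show when hidden sequences exist outside $C$. The following lemma uses the standard construction of quasi-relative interior points; see [16].

**Lemma 3.4** *For every separable set $Y\subset V$ there is $u\in C$ with $N_C(u)\subset Y^\perp$. In particular, if $(y_k)$ is a weakly null sequence in $V$, then $(u+y_k)$ is hidden for some $u\in C$.*

*Proof.* Choose $c_1,c_2,\ldots\in C$ such that $Y$ lies in the closed span of their differences. Let $u=\sum t_ic_i$, where $t_i>0$, $\sum t_i=1$ and $\sum t_i\|c_i\|<\infty$. If $p\in N_C(u)$, the numbers $\langle p,c_i-u\rangle$ are nonpositive and their weighted sum is zero. They all vanish, so $p\in Y^\perp$.

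Now take $Y=\{y_k:k\ge1\}$. If $p\in N_C(u)$, then $\langle p,u+y_k\rangle=\sigma_C(p)$. Otherwise $\langle p,u+y_k\rangle\to\langle p,u\rangle<\sigma_C(p)$. □

**Lemma 3.5** *The following are equivalent.*

*a) $C$ is dually compact.*

*b) For some $z\in C$, the set $Q=\{q\in V:\sigma_C(q)-\langle q,z\rangle\le1\}$ is compact.*

*c) $C=\{x\in M':g(x)\le0\}$, where $M'$ is a closed affine subspace and $g:\mathcal H\to\mathbb R$ is convex, weakly sequentially continuous, and negative at some point of $M'$.*

*d) $d_C(x_k)\to0$ whenever a sequence $(x_k)$ in $M$ converges weakly to a point of $C$.*

*If they fail, there are $R>0$, $\delta\in(0,1]$, vectors $q_k\in Q_R$ and an orthonormal sequence $(e_k)$ in $V$ such that*

$$\langle q_k,e_k\rangle\ge\delta,\qquad\langle q_k,e_l\rangle=0\quad\text{for }l>k.\tag{3}$$

*Proof.* a)⇒b). The set $Y=\bigcup_RQ_R$ is separable. Take $z\in C$ with $N_C(z)\subset Y^\perp$, and let $\sigma=\sigma_C-\langle\cdot,z\rangle$. The unit vectors $q\in V$ with $\sigma(q)\le1$ form a compact subset of $Y$. On it, $\sigma$ is lower-semicontinuous and positive, since $\sigma(q)=0$ means $q\in N_C(z)$. Hence $\sigma\ge r\|\cdot\|$ on $V$ for some $r\in(0,1]$, and $rQ$ is a closed subset of $Q_{1+\|z\|}$.

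b)⇒c). By the bipolar theorem, we can take $M'=M$ and $g(x)=\max_{q\in Q}\langle q,x-z\rangle-1$. This function is weakly sequentially continuous because $Q$ is compact.

c)⇒d). Let $z\in M'$ satisfy $g(z)<0$. Then $t_k=g(x_k)_+/(g(x_k)_+-g(z))$ tends to zero, and $x_k+t_k(z-x_k)\in C$.

Finally, suppose a) fails, so that some $Q_R$ is closed and bounded but not compact. For some $\delta\in(0,1]$, it is not contained in the $\delta$-neighborhood of any finite-dimensional subspace. Choose $q_k\in Q_R$ at distance at least $\delta$ from the span of its predecessors. The Gram–Schmidt process gives (3). Moreover,

$$d_C(x)\ge\langle q_k,x\rangle-R\qquad\text{for all }x\in\mathcal H\text{ and all }k.\tag{4}$$

For $u\in C$ and large $\rho$, the sequence $(u+\rho e_k)$ violates d). □

**Lemma 3.6** *If $C$ is dually compact but not boundedly polyhedral, there is a bounded hidden sequence with no term in $C$.*

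*Proof.* Translate $C$ so that $z=0$ in Lemma 3.5 b). Then $C=\{x\in V:\sigma_Q(x)\le1\}$. A continuous convex function on a Hilbert space is differentiable on a dense set [17]. By homogeneity, the points of $\Sigma=\{x\in V:\sigma_Q(x)=1\}$ at which $\sigma_Q$ is differentiable are dense in $\Sigma$. At such a point $x$, the gradient is the only $q\in Q$ with $\langle q,x\rangle=1$. Let $G_R$ be the set of gradients at those points that have norm less than $R$.

Suppose $G_R$ is finite, and let $x\in V\setminus C$ with $\|x\|<R$. Then $x/\sigma_Q(x)$ is a limit of differentiability points in $\Sigma$ that share a gradient $q\in G_R$. Hence $\langle q,x\rangle=\sigma_Q(x)>1$. So, on the open ball of radius $R$, the set $C$ coincides with the polyhedron $\{x\in V:\langle q,x\rangle\le1\text{ for all }q\in G_R\}$. It follows that some $G_R$ is infinite.

Choose points $q_k=\nabla\sigma_Q(x_k)$ of this set, with $x_k\in\Sigma$ and $\|x_k\|<R$, that have pairwise disjoint open neighborhoods $U_k$. Since $Q\setminus U_k$ is compact, there is $t_k\in(1,2)$ such that $\langle q,t_kx_k\rangle\le1$ for all $q\in Q\setminus U_k$. The points $t_kx_k$ lie outside $C$.

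To see that they form a hidden sequence, it suffices to consider nonzero $p\in V$ with $\sigma_C(p)<\infty$. As $Q$ is bounded, $\sigma_C(p)>0$. The vector $p/\sigma_C(p)\in Q$ belongs to at most one $U_k$, so $\langle p,t_kx_k\rangle>\sigma_C(p)$ for at most one $k$. □

### 3.3 Runs along Hidden Sequences

Hypothesis $\mathbf H_4$ places no lower bound on $\Psi$ along a hidden sequence.

**Lemma 3.7** *Let $(x^n)$ be hidden and let $(\eta_n)$ be any positive sequence. There is a penalization function $\Psi$, with $L$-Lipschitz gradient and satisfying $\mathbf H_4$, such that $\|\nabla\Psi(x^n)\|^2\le2L\eta_n$ for all $n$.*

*Proof.* The function
$$G(q)=\frac{\|q\|^2}{2L}+\max\Big\{\sigma_C(q),\ \sup_n\big(\langle q,x^n\rangle-\eta_n\big)\Big\}$$
is lower-semicontinuous and $1/L$-strongly convex, and $G(0)=0$. Hence $\Psi=G^*$ is finite, nonnegative and convex, its gradient is $L$-Lipschitz, and $\Psi^*=G$. By the definition of $G$, we have $\Psi=0$ on $C$ and $\Psi(x^n)\le\eta_n$. The gradient estimate follows from the standard inequality $\|\nabla\Psi\|^2\le2L\Psi$.

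Let $\sigma_C(p)<\infty$. Only finitely many $n$ satisfy $\langle p,x^n\rangle>\sigma_C(p)$. Therefore $G(tp)$ is finite for all $t>0$, and

$$G(tp)=t\sigma_C(p)+\frac{t^2\|p\|^2}{2L}\qquad\text{for all sufficiently small }t>0.\tag{5}$$

Since $(1/\beta_n)\in\ell^2$, this gives $\mathbf H_4$. If $x\notin C$, choose $p$ with $\langle p,x\rangle>\sigma_C(p)$. By (5), $\Psi(x)\ge t\langle p,x\rangle-G(tp)>0$ for small $t$. Thus the zero set of $\Psi$ is $C$. □

Next we make a run follow a prescribed polygonal line, as slowly as we wish. We require its vertices to satisfy

$$\inf_{i\ge j+2}\langle z_j-z_{j+1},\,z_{j+1}-z_i\rangle>0\qquad\text{for every }j\ge1.\tag{6}$$

**Lemma 3.8** *Let $(z_j)$ be a hidden sequence that satisfies (6) and converges weakly to $u$. Let $(\bar n_j)$ be any sequence of integers. There are a run with a finite Lipschitz-continuous objective, and indices $1=n_1<n_2<\cdots$ with $n_j\ge\bar n_j$ for $j\ge2$, such that*
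$$x^{n_j}=z_j,\qquad x^n\in[z_j,z_{j+1}]\quad\text{for }n_j\le n\le n_{j+1}.$$
*This run converges weakly to $u$.*

*Proof.* We define the iterates first, then $\Psi$, and finally $\Phi$. Let $D$ be the diameter of $\{z_j:j\ge1\}$, and set
$$\ell_j=\|z_j-z_{j+1}\|,\qquad b_j=\frac{z_j-z_{j+1}}{\ell_j},\qquad\mu_j=\inf_{i\ge j+2}\langle b_j,z_{j+1}-z_i\rangle\in(0,D].$$
Since $(\lambda_n)\notin\ell^1$, we can successively choose $n_{j+1}\ge\bar n_{j+1}$ so large that the numbers
$$c_j=\ell_j\Big/\sum_{n_j<n\le n_{j+1}}\lambda_{n-1}\Big(1+\frac1n\Big)$$
satisfy

$$c_{j+1}\le\frac{\mu_j}{8D}\,c_j\le\frac{c_j}8.\tag{7}$$

Let $x^1=z_1$. For $n_j<n\le n_{j+1}$, define
$$v_n=c_j\Big(1+\frac1n\Big),\qquad w_n=c_j\Big(1+\frac2{2n-1}\Big),\qquad h_n=\lambda_{n-1}v_n,\qquad x^n=x^{n-1}-h_nb_j .$$
The points $x^n$ follow the polygonal line as required. In particular, $(x^n)$ is hidden and converges weakly to $u$. In the $j$-th block we have $c_j<v_n<w_n<2c_j$, and by (7),
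$$w_2>v_2>w_3>v_3>\cdots.$$
Put $\xi_n=v_nb_j=(x^{n-1}-x^n)/\lambda_{n-1}$ and $f_n=\sum_{k>n}w_kh_k$. By (7), the $f_n$ are finite and decrease to zero.

Fix $n$ with $n_j<n\le n_{j+1}$, and write $B(m)=f_m-f_n-\langle\xi_n,x^m-x^n\rangle$. We claim that

$$\Delta_n:=\inf_{m\ne n}B(m)>0.\tag{8}$$

If $m<n$, then $B(m)\ge\sum_{m<k\le n}(w_k-v_n)h_k>0$. If $n<m\le n_{j+1}$, then $B(m)=\sum_{n<k\le m}(v_n-w_k)h_k>0$. In particular $B(n_{j+1})\ge0$, so for $m>n_{j+1}$,
$$B(m)\ge v_n\langle b_j,z_{j+1}-x^m\rangle-(f_{n_{j+1}}-f_m).$$
If $n_{j+1}<m\le n_{j+2}$, then $x^m=(1-t)z_{j+1}+tz_{j+2}$ with $t>0$, and (7) gives
$$B(m)\ge t\,(c_j\mu_j-2Dc_{j+1})>0.$$
If $m>n_{j+2}$, then $x^m$ is a convex combination of points $z_i$ with $i\ge j+2$, and
$$B(m)\ge c_j\mu_j-2D\sum_{i>j}c_i\ge\tfrac12c_j\mu_j .$$
The last bound is uniform and covers all but finitely many $m$. This proves (8).

By Lemma 3.7, we can choose $\Psi$ satisfying $\mathbf H_3$ and $\mathbf H_4$ with
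$$\beta_{n-1}\|\nabla\Psi(x^{n-1})\|\le\min\{1,\Delta_n/D\}\qquad\text{for }n\ge2.$$
The vectors $\zeta_n=\xi_n-\beta_{n-1}\nabla\Psi(x^{n-1})$ are bounded, and (8) gives $f_n+\langle\zeta_n,x^m-x^n\rangle\le f_m$ for all $m,n\ge2$. Therefore
$$\Phi(x)=\max\Big\{0,\ \sup_{n\ge2}\big(f_n+\langle\zeta_n,x-x^n\rangle\big)\Big\}$$
is finite, convex and Lipschitz-continuous, with $\Phi(x^n)=f_n$ and $\zeta_n\in\partial\Phi(x^n)$ for $n\ge2$. This inclusion is exactly (FBP).

Hypothesis $\mathbf H_1$ holds by continuity. Finally, $u\in C$ and $0\le\Phi(u)\le\lim f_n=0$ by weak lower-semicontinuity, so $u\in\mathcal S$. □

It remains to produce polygonal lines satisfying (6).

**Lemma 3.9** *Let $(u+y_k)$ be hidden, where $y_k\ne0$ and $y_k\rightharpoonup0$. After passing to a subsequence of $(y_k)$, there is a hidden sequence $z_j\rightharpoonup u$ that satisfies (6) and has the following properties.*

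*a) Every point of $[z_j,z_{j+1}]$ has the form $u+ay_k+by_{k+1}$ with $a,b\ge0$ and $a+b\ge1$, where $k=k(j)\to\infty$.*

*b) Infinitely many $z_j$ have the form $u+ay_k$ with $a\ge1$.*

*Proof.* Translate so that $u=0$; then $0\in C$. Any weakly null sequence $(z_j)$ with property a) is hidden. Indeed, weak convergence deals with the vectors $p$ such that $\sigma_C(p)>0$. If $\sigma_C(p)=0$, then $\langle p,y_k\rangle\le0$ for large $k$, and a) applies.

We may assume that $\hat y_k=y_k/\|y_k\|$ converges weakly to some $\hat y$.

*Case 1: $\hat y\ne0$.* Since $\langle y_k,\hat y\rangle\to0$, we have $\|y_k\|\to0$. Let $c=\|\hat y\|^2/2$. Pass to a subsequence such that $\langle\hat y_k,\hat y_l\rangle\ge c$ for $k<l$ and $\|y_{k+1}\|\le\frac c4\|y_k\|$. For $i\ge j+2$,
$$\langle y_j-y_{j+1},y_{j+1}-y_i\rangle\ge\langle y_j,y_{j+1}\rangle-\|y_{j+1}\|^2-\|y_j\|\|y_i\|\ge\frac c2\|y_j\|\|y_{j+1}\|.$$
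So $z_j=y_j$ has all the required properties.

*Case 2: $\hat y=0$.* We first work in $\ell^2$, with canonical basis $(e_k)$. Divide the quarter circle from $e_k$ to $e_{k+1}$ into $2^k$ equal arcs, and list all the division points in order as $\omega_1=e_1,\omega_2,\ldots$ Let $k(j)$ be the index of the quarter circle containing the arc from $\omega_j$ to $\omega_{j+1}$, and let $\delta_j$ be the angle of this arc.

Define $\rho_{j+1}=\rho_j\cos^2\delta_j$. Since $\sum\delta_j^2<\infty$, we can choose $\rho_1$ so that $\lim\rho_j\ge\sup_k\|y_k\|$. Put $\tilde z_j=\rho_j\omega_j$.

Fix $j$ and let $k=k(j)$. Write $\omega_{j+1}=\cos\varphi\,e_k+\sin\varphi\,e_{k+1}$ and $\tau=\sin\varphi\,e_k-\cos\varphi\,e_{k+1}$. Then $\langle\tau,\omega_{j+1}\rangle=0$, and $\langle\tau,\omega_i\rangle\le0$ for $i\ge j+2$. Moreover,
$$\tilde z_j-\tilde z_{j+1}=\chi_j\,\omega_{j+1}+\rho_j\sin\delta_j\,\tau,\qquad\chi_j=\rho_j\cos\delta_j\,(1-\cos\delta_j)>0.$$
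Consequently,

$$\langle\tilde z_j-\tilde z_{j+1},\tilde z_{j+1}-\tilde z_i\rangle\ge\chi_j(\rho_{j+1}-\rho_{j+2})>0\qquad\text{for }i\ge j+2.\tag{9}$$

Choose a decreasing positive sequence $(\eta_k)$ with $8\rho_1^2\eta_k<\chi_j(\rho_{j+1}-\rho_{j+2})$ whenever $k(j)=k$. Pass to a subsequence such that $|\langle\hat y_k,\hat y_l\rangle|\le\eta_k$ for $k<l$. Let $z_j$ be obtained from $\tilde z_j$ by replacing each $e_k$ with $\hat y_k$.

Both vectors in the inner product (9) are supported on indices at least $k(j)$ and have $\ell^1$-norm at most $2\sqrt2\rho_1$. The replacement thus changes this inner product by at most $8\rho_1^2\eta_{k(j)}$, and (6) follows. Clearly $z_j\rightharpoonup0$. Properties a) and b) hold because $\rho_j\ge\sup_k\|y_k\|$ and $\cos\varphi+\sin\varphi\ge1$ on $[0,\pi/2]$. □

### 3.4 Completion of the Proofs

*Proof of Theorem 3.1.* We begin with the positive assertions. Let $(x^n)$ be a run, with weak limit $u\in C$. By Lemma 3.1 i) and Proposition 3.1 i), $\limsup_nd_M(x^n)\le c/s_m$ for every $m$. Hence $d_M(x^n)\to0$, and $\operatorname{Proj}_Mx^n\rightharpoonup u$.

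If $C$ is finite-dimensional, it follows that $x^n\to u$ strongly. If $C$ is dually compact, Lemma 3.5 d) gives $d_C(x^n)\to0$. The rate in iii) follows from Lemma 3.1 ii), applied to the bounded set of iterates, and Lemma 3.2. Its optimality is Lemma 3.3.

Suppose now that $C$ is infinite-dimensional, and let $(e_k)$ be an orthonormal sequence in $V$. By the proof of Lemma 3.4, there is $u\in C$ such that $(u+\rho e_k)$ is hidden for every $\rho>0$. Fix $\rho$. After passing to a subsequence of $(e_k)$, Lemmas 3.9 and 3.8 give a run $x^n\rightharpoonup u$ whose terms all have the form

$$x^n=u+\rho\,(ae_k+be_{k+1}),\qquad a,b\ge0,\quad a+b\ge1.\tag{10}$$

Thus $\|x^n-u\|\ge\rho/\sqrt2$, which completes the proof of i).

If $C$ is not dually compact, perform the same construction with the sequence $(e_k)$ in (3). These relations survive passing to a common subsequence of $(e_k)$ and $(q_k)$. For the point (10), they give
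$$\langle q_k,x^n-u\rangle\ge\rho a\delta,\qquad\langle q_{k+1},x^n-u\rangle\ge\rho(b\delta-a).$$
The average of the right-hand sides, with weights $2/(2+\delta)$ and $\delta/(2+\delta)$, equals $\rho(a\delta+b\delta^2)/(2+\delta)\ge\rho\delta^2/3$. By (4),
$$d_C(x^n)\ge\frac{\rho\delta^2}3-\|u\|-R\qquad\text{for all }n.$$
Taking $\rho$ large completes the proof of ii).

For iv), by ii) we may assume that $C$ is dually compact. Take a weakly convergent subsequence of the sequence in Lemma 3.6, and write it as $(u+y_k)$ with $u\in C$ and $y_k\rightharpoonup0$. By convexity, $u+ay_k\notin C$ for $a\ge1$. Hence infinitely many of the vertices $z_j$ given by Lemma 3.9 lie outside $C$. For these $j$, choose $\bar n_j$ so that $\varepsilon_n\le d_C(z_j)/j$ for all $n\ge\bar n_j$. The run in Lemma 3.8 then satisfies $d_C(x^{n_j})\ge j\,\varepsilon_{n_j}$ for infinitely many $j$. □

*Proof of Corollary 3.1.* Here $s_n\ge n^{1-\kappa}$. If $C$ is boundedly polyhedral and $x\in B\setminus C$, apply Lemma 3.1 ii) with $n=\lceil1/\Psi(x)\rceil$. This gives $d_C(x)\le c\,(2+\Psi(x))\Psi(x)^{1-\kappa}$, and $\Psi$ is bounded on $B$.

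Otherwise, take the run in Theorem 3.1 iv) with $\varepsilon_n=1/\log(n+1)$. By Lemma 3.2, an inequality $d_C\le c\Psi^\omega$ on the bounded set of iterates would give $d_C(x^n)=O(n^{-\omega})$, a contradiction. □

## 4 Concluding Remarks

By (5), for each fixed $p$, the functions built in Lemma 3.7 eventually have the same terms in $\mathbf H_4$ as $\frac L2d_C^2$. What they lack is uniformity in $p$. Indeed, if $F$ is bounded on the unit vectors in the range of $N_C$ and $(\beta_n)$ is nondecreasing, then (1) and Lemma 3.2 give $d_C(x^n)=O(1/s_n)$ for every closed convex set $C$.

Theorem 3.1 describes what the hypotheses guarantee over all admissible data, and a well-chosen penalization function can do better. The objective functions built in Lemma 3.8 are not claimed to be smooth, and they attain their unconstrained minimum on $C$. We have not determined whether the classification changes when the objective is required to be smooth, or when the constraint is required to be active.
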